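# The range of the fractal curvatures of planar sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractal curvatures have been proposed as a vector of texture parameters for telling apart fractals of equal dimension. We ask which vectors occur. We consider compact planar sets of dimension $s\in(0,2)$ whose average fractal curvatures exist and whose average Minkowski content is positive. For these sets the question reduces to finding the range of the quotient of fractal Euler number and Minkowski content. We show that this range is a compact interval, and that each of its interior points is attained by a self-similar Cantor set. The upper endpoint is explicit and comes from the hexagonal lattice. For $s\le 1$ the lower endpoint is explicit and comes from points on a line. For $s>1$ it is at least $-(s-1)(2-s)/2\pi$, with equality if and only if $s\ge s_*$, where $s_*<1.31$ is the infimum of the Hausdorff dimensions of residual sets of disc packings. For $1<s<s_*$ we determine it to within ten percent.

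## 1. Introduction

Sets of equal fractal dimension can look very different, and further parameters are needed to classify them. One source of such parameters is the geometry of the parallel sets
$$F_r:=\{x\in\mathbb R^2: d_F(x)\le r\},\qquad r>0,$$
of a compact set $F\subset\mathbb R^2$, where $d_F$ is the distance to $F$. Let $C_0,C_1,C_2$ denote Euler characteristic, half the boundary length and area. Following Winter [18], the *average fractal curvatures* of $F$ in dimension $s$ are the limits
$$\overline{\mathcal C}_k(F):=\lim_{\delta\searrow0}\frac1{|\log\delta|}\int_\delta^1 r^{s-k}C_k(F_r)\,\frac{dr}r,\qquad k=0,1,2. \tag{1}$$
Here $\overline{\mathcal C}_2$ is the average Minkowski content, and $\overline{\mathcal C}_0$ is a version of the average fractal Euler number of [9].

Spodarev, Straka and Winter [16] estimate these numbers from digital images and propose to classify fractals by the whole vector. This raises the question of how much room the vector has. Which values are possible in a given dimension, and which textures are extreme? For the intrinsic volumes of convex bodies, the corresponding object is the Blaschke diagram.

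One constraint is known: $\overline{\mathcal C}_1=\frac{2-s}2\overline{\mathcal C}_2$, by Rataj and Winter [13]. Dilating $F$ by $t$ multiplies all three numbers by $t^s$. So it remains to find the range of
$$q(F):=\overline{\mathcal C}_0(F)/\overline{\mathcal C}_2(F).$$
We prove that for $0<s<2$ this range is a compact interval whose upper endpoint is
$$h(s):=(2-s)\,\frac{3-2(2/\sqrt3)^s}{12\int_0^{\pi/6}\cos^{-s}t\,dt}. \tag{2}$$
This value is approached by Cantor sets built from large patches of the hexagonal lattice. The lower endpoint is at least
$$\ell(s):=\begin{cases}\dfrac{2-s}{4\int_0^{\pi/2}\cos^{-s}t\,dt},&0<s<1,\\[3mm] -\dfrac{(s-1)(2-s)}{2\pi},&1\le s<2.\end{cases} \tag{3}$$
It equals $\ell(s)$ except in one window of dimensions, $1<s<s_*$. The number $s_*$ is a classical constant from the theory of disc packings, studied by Larman [8].

The closest earlier result is due to Sz.-Nagy [17]. For a finite union of discs of radius $r$, he showed that the derivative of the boundary length in $r$ is at most $2\pi$ times the Euler characteristic. Guillaume [5] recently used this to bound the number of holes of $F_r$, integrated over $r$, for all compact planar sets, and tested the constant on honeycombs. The inequality $q\ge\ell(s)$ for $s\ge1$ is a weighted integral of Sz.-Nagy's inequality, and we claim no novelty for it. The same argument gives no upper bound, and for $s<1$ its lower bound is not sharp. Pokorný and Winter [12] studied the possible scaling exponents of the curvatures, rather than the values of the limits. The upper bound, the lower bound for $s<1$, the realization of all intermediate values and the threshold $s_*$ appear to be new.

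Our bounds come from a monotonicity formula, in which each corner of a union of discs receives a weight depending on its angle. Choosing the weight reduces the problem to an inequality for a single triangle, much as in classical proofs of the optimality of the hexagonal disc packing [2].

Section 2 collects the facts on parallel sets that we need. Section 3 states and proves the results. In Section 4 we evaluate the bounds and compare them with the sample sets of [16].

## 2. Parallel sets and fractal curvatures

Throughout, $s\in(0,2)$ is fixed and compact sets are nonempty. The letter $c$ denotes positive constants that may change from line to line. Unless indicated otherwise, they depend only on $s$. We write $|A|$ for area, $\#A$ for cardinality, $B(x,r)$ for a closed disc, and $\Pi_F(x)$ for the set of points of $F$ nearest to $x$.

**Regular radii.** A point $x\notin F$ is *critical* if $x\in\operatorname{conv}\Pi_F(x)$. A radius $r>0$ is *regular* if no critical point has distance $r$ from $F$. We use the following facts about compact planar sets.

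- Almost every radius is regular (Fu [3]).
- For regular $r$, the set $F_r$ has Lipschitz boundary, and its total curvature $C_0(F_r)$ is its Euler characteristic [3, 14].
- If all radii in $[a,b]$ are regular, then $F_a$ is a deformation retract of $F_b$ (the isotopy lemma, see [4]).

Put $\chi_F(r):=C_0(F_r)$ and $V_F(r):=|F_r|$. By Kneser's inequality [7], $V_F(r)/r^2$ is nonincreasing. In particular $V_F$ is continuous on $(0,\infty)$, and
$$|\{a-r\le d_F\le a+r\}|\le \frac{4r}{a}\,V_F(a),\qquad 0<r<a. \tag{4}$$

**Finite unions of discs.** Let $P$ be finite. A *node* is a point that has at least three nearest points in $P$ or is the midpoint of its two nearest points. There are finitely many nodes, and their distances to $P$ are called *exceptional* radii.

For any other $r$, the boundary of $P_r$ consists of circular arcs meeting in finitely many *corners*. A corner $x$ has exactly two nearest points $p,p'$. We write the angle $pxp'$ as $2\alpha$, with $0<\alpha<\pi/2$, and denote summation over the corners of $P_r$ by $\sum_r$.

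Let $r\Theta(r)$ be the length of $\partial P_r$. Thus $\Theta(r)$ is the sum over $p\in P$ of the angular measure of the part of $\partial B(p,r)$ in the Voronoi cell of $p$. It is continuous and nonincreasing. As $r$ grows, each corner moves along a Voronoi edge with $r\sin\alpha=|p-p'|/2$. Together with the Gauss–Bonnet theorem this gives, as in [17],
$$V_P'=r\Theta,\qquad r\alpha'=-\tan\alpha,\qquad r\Theta'=-2\sum\nolimits_r\tan\alpha,\qquad 2\pi\chi_P=\Theta-2\sum\nolimits_r\alpha. \tag{5}$$
Moreover,
$$\Theta(r)\le 2V_P(r)/r^2,\qquad \sum\nolimits_r\sin2\alpha\le 2V_P(r)/r^2. \tag{6}$$
The first bound follows from $V_P'=r\Theta$ and the monotonicity of $\Theta$. For the second, the triangle $pxp'$ lies in $P_r$ and has area $\frac12r^2\sin2\alpha$. Its vertices, and hence all its points, are at least as close to $x$ as to any other corner. So these triangles have disjoint interiors.

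**Passing to compact sets.** The next lemma lets us work with finite sets. Its first part is a square-integrable version of the integrated bound in [5]. The interleaving argument in its proof is standard, cf. [1].

**Lemma 2.1.** *Let $F\subset\mathbb R^2$ be compact.*

(i) *For all $a>0$, $\ \int_a^{2a}\chi_F(r)^2\,dr/r\le c\,(V_F(a)/a^2)^2$.*

(ii) *If compact sets $F^n$ converge to $F$ in the Hausdorff metric, then $V_{F^n}\to V_F$ locally uniformly on $(0,\infty)$, and $\chi_{F^n}\to\chi_F$ in $L^1_{\rm loc}(0,\infty)$.*

*Proof.* Let $P$ be finite and $r\ge a$. By Cauchy–Schwarz, (5) and (6),
$$\Big(\sum\nolimits_r\alpha\Big)^2\le\frac{\pi^2}4\Big(\sum\nolimits_r\sin\alpha\cos\alpha\Big)\Big(\sum\nolimits_r\tan\alpha\Big)\le c\,\frac{V_P(a)}{a^2}\,\big(-r\Theta'(r)\big).$$
Integrating against $dr/r$ and using (5) and (6) again gives (i) for finite sets.

Now let $F^n\to F$. The areas converge because $F_{r-\eta}\subset F^n_r\subset F_{r+\eta}$ for any small $\eta>0$ and large $n$. Let $r$ be regular for $F$. A limit outside $F$ of critical points of the $F^n$, or of $F$, is critical for $F$. Hence some interval $[r-2\eta,r+2\eta]$ is regular for $F$ and for all $F^n$ with $n$ large. In the chain
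$$F_{r-\eta}\subset F^n_r\subset F_{r+\eta}\subset F^n_{r+2\eta},$$
both compositions of two consecutive inclusions are homotopy equivalences. So the middle inclusion is an isomorphism in homology, and $\chi_{F^n}(r)=\chi_F(r)$ for large $n$.

Taking the $F^n$ finite, Fatou's lemma gives (i) in general. Then (i) gives uniform integrability, and (ii) follows. ∎

**Integrated curvatures.** For $0\le a<b$ put
$$v_F(r):=r^{s-2}V_F(r),\qquad W_F(a,b):=\int_a^b v_F(r)\frac{dr}r,\qquad X_F(a,b):=\int_a^b r^s\chi_F(r)\frac{dr}r,$$
and abbreviate $W_F:=W_F(0,1)$, $X_F:=X_F(0,1)$. We have $W_{tF}(ta,tb)=t^sW_F(a,b)$, and likewise for $X$. By Fubini's theorem,
$$W_F=\frac1{2-s}\int_{F_1}\big(d_F(x)^{s-2}-1\big)\,dx. \tag{7}$$
On $[a,2a]$ the function $v_F$ is comparable to $v_F(a)$. So Lemma 2.1(i) yields
$$\int_a^b r^s|\chi_F(r)|\frac{dr}r\le c\,W_F(a,b)\qquad\text{whenever } b\ge2a. \tag{8}$$
In particular $X_F$ is defined if $W_F<\infty$. For finite $P$ we have $v_P(a)\le\pi a^s\#P$, and so $W_P(0,a)\le c\,a^s\#P$. By (8) and Lemma 2.1, $X_P$ and $W_P$ are therefore continuous on finite sets of bounded cardinality. Similarly, if $W_F<\infty$, then $X_F$ and $W_F$ are the limits of $X_P$ and $W_P$ along finite subsets $P\subset F$ converging to $F$.

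**Admissible sets.** Let $\mathcal F_s$ be the class of compact $F\subset\mathbb R^2$ for which the limits (1) exist for $k=0,2$, with $0<\overline{\mathcal C}_2(F)<\infty$. Such sets have Minkowski dimension $s$, and
$$v_F(\delta)\le c\,W_F(\delta,2\delta)=o(|\log\delta|). \tag{9}$$
Since $2C_1(F_r)=V_F'(r)$ almost everywhere [13], integration by parts and (9) show that $\overline{\mathcal C}_1(F)$ exists and equals $\frac{2-s}2\overline{\mathcal C}_2(F)$.

**Disc packings.** A *packing* of the closed unit square $Q$ is a family of disjoint open discs in $Q$. Its *residual set* is the part of $Q$ that they leave uncovered. Put
$$s_*:=\inf\{\dim_HR:\ R\text{ is the residual set of a packing of }Q\}.$$
Larman [8] proved that $s_*\ge1.03$; see also [10]. Apollonian packings give $s_*\le1.3057$, see [11]. Our proofs use only that $s_*>1$.

## 3. The range of the fractal curvatures

### 3.1. Main results

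Define
$$\kappa(s):=\liminf_{W_P\to\infty}X_P/W_P,$$
where $P$ runs through the finite subsets of the unit disc.

**Theorem 3.1.** *Let $0<s<2$.*

(i) *We have $\{q(F):F\in\mathcal F_s\}=[\kappa(s),h(s)]$. Hence the vectors $(\overline{\mathcal C}_0,\overline{\mathcal C}_1,\overline{\mathcal C}_2)$ of sets in $\mathcal F_s$ are exactly the vectors*
$$t\,\big(y,\tfrac{2-s}2,1\big),\qquad t>0,\quad \kappa(s)\le y\le h(s).$$

(ii) *Each $y\in(\kappa(s),h(s))$ equals $q(F)$ for a self-similar set $F\in\mathcal F_s$ generated by homotheties of equal ratio whose images of $F$ are disjoint.*

(iii) *If $s\le1$ or $s\ge s_*$, then $\kappa(s)=\ell(s)$. If $1<s<s_*$, then $\ell(s)<\kappa(s)\le\frac{\pi}{\sqrt{12}}\,\ell(s)$.*

The bounds $\ell$ and $h$ have a version for a finite range of radii, which requires no limit to exist.

**Theorem 3.2.** *Let $0<s<2$. For every compact $F\subset\mathbb R^2$ and all $0<a<b$,*
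$$\ell(s)W_F(a,b)-c\big(v_F(a)+v_F(b)\big)\le X_F(a,b)\le h(s)W_F(a,b)+c\big(v_F(a)+v_F(b)\big).$$

### 3.2. Bounds on a finite range of radii

Put $\lambda_+:=h(s)/(2-s)$ and $\lambda_-:=\ell(s)/(2-s)$. Note that $\lambda_+>0$. We first construct the corner weights.

**Lemma 3.3.** *There are Lipschitz, piecewise $C^1$ functions $f_+,f_-$ on $[0,\pi]$, with $f_\pm(0)=0$ and $f_\pm(\pi-\alpha)=1-f_\pm(\alpha)$, such that*

(a) *$\pm\big(f_\pm'(\alpha)-sf_\pm(\alpha)\cot\alpha-2\lambda_\pm\big)\le0$ for $0<\alpha<\pi/2$, wherever the derivative exists;*

(b) *$\pm\big(\sum_if_\pm(\alpha_i)-1\big)\le0$ whenever $\alpha_1,\dots,\alpha_n\ge0$ have sum $\pi$.*

*Proof.* We define the functions on $[0,\pi/2]$, with value $\frac12$ at $\pi/2$, and extend them by symmetry. It suffices to prove (b) for $n=3$, because that case says that $\pm f_\pm$ is superadditive on $[0,\pi]$.

*The function $f_-$.* For $s\ge1$ take $f_-(\alpha)=\alpha/\pi$. Then (b) is an equality, and (a) is the inequality $\alpha\cot\alpha\le1$.

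For $s<1$ consider
$$\varphi_\lambda(\alpha):=\sin^s\alpha\,\Big(\frac12-2\lambda\int_\alpha^{\pi/2}\sin^{-s}t\,dt\Big),\qquad\text{which solves}\quad \varphi_\lambda'=2\lambda+s\varphi_\lambda\cot\alpha. \tag{10}$$
Take $f_-=\varphi_{\lambda_-}$, that is, $f_-(\alpha)=2\lambda_-\sin^s\alpha\int_0^\alpha\sin^{-s}t\,dt$. Then (a) is an equality. The substitution $\sin t=w\sin\alpha$ gives
$$f_-(\alpha)\cot\alpha=2\lambda_-\int_0^1\frac{w^{-s}\,dw}{\sqrt{1+(1-w^2)\tan^2\alpha}},$$
which is bounded and strictly decreasing. By (10), $f_-$ is Lipschitz and strictly concave on $[0,\pi/2]$. On this interval it is therefore subadditive and at least $\alpha/\pi$. Subadditivity gives (b) when one of the three angles exceeds $\pi/2$. The bound $f_-(\alpha)\ge\alpha/\pi$ gives (b) otherwise.

*The function $f_+$.* For any $s\in(0,2)$ take $f=f_+:=\max(\varphi_{\lambda_+},0)$, with $\varphi_\lambda$ as in (10). Definition (2) says exactly that $f(\pi/3)=\frac13$.

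For $\lambda=\lambda_+$ the bracket in (10) is increasing, and it is negative near $0$. For $s\ge1$ this holds because the integral diverges. For $s<1$, strict concavity gives $\varphi_{\lambda_-}(\pi/3)>\frac13$, so $\lambda_+>\lambda_-$, and the bracket for $\lambda_-$ vanishes at $0$.

Thus $f=0$ on an interval $[0,\alpha_0]$ with $\alpha_0>0$, and $f=\varphi_{\lambda_+}>0$ on $(\alpha_0,\pi/2]$. This gives (a). The extended function is Lipschitz and nondecreasing on $[0,\pi]$, and it is $C^1$ on $(\alpha_0,\pi-\alpha_0)$.

We next show that
$$f(\alpha)\le\psi(\alpha):=\tfrac12(1-\cot^2\alpha),\qquad \pi/3\le\alpha\le\pi/2. \tag{11}$$
Equality holds at both endpoints. By (10),
$$\sin^s\alpha\,\Big(\frac{\psi-f}{\sin^s\alpha}\Big)'=\Big(1-\frac s2\Big)\cot\alpha+\Big(1+\frac s2\Big)\cot^3\alpha-2\lambda_+,$$
and the right side is decreasing. So $(\psi-f)/\sin^s\alpha$ first increases and then decreases, which proves (11).

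Suppose that $\Phi:=f(\alpha_1)+f(\alpha_2)+f(\alpha_3)-1$ has a positive maximum on the simplex $\alpha_1+\alpha_2+\alpha_3=\pi$, attained at $\alpha_1\ge\alpha_2\ge\alpha_3\geq 0$. By the symmetry of $f$,
$$\Phi=f(\alpha_2)+f(\alpha_3)-f(\alpha_2+\alpha_3).$$
Monotonicity forces $f(\alpha_3)>0$. So all three angles lie in $(\alpha_0,\pi-\alpha_0)$, and the three derivatives $f'(\alpha_i)$ coincide. Their common value is $2\lambda_++s\gamma$, where $\gamma:=f(\alpha_3)\cot\alpha_3>0$. In particular $\alpha_1\neq\pi/2$. By (10), $f(\alpha)=\gamma\tan\alpha$ at every $\alpha\in(\alpha_0,\pi/2)$ where $f'$ takes this value.

If $\alpha_1>\pi/2$, then $f'(\alpha_2+\alpha_3)=f'(\alpha_1)$, and
$$\Phi=\gamma\big(\tan\alpha_2+\tan\alpha_3-\tan(\alpha_2+\alpha_3)\big)<0.$$

If $\alpha_1<\pi/2$, put $t_i:=\cot\alpha_i$, so that $t_1t_2+t_1t_3+t_2t_3=1$. From $(t_2-t_1)(t_3-t_1)\ge0$ we get $t_2t_3\ge\frac12(1-t_1^2)=\psi(\alpha_1)$. Since $\alpha_1\ge\pi/3$, (11) gives
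$$\Phi+1=\gamma\Big(\frac1{t_1}+\frac1{t_2}+\frac1{t_3}\Big)=\frac{\gamma}{t_1t_2t_3}=\frac{f(\alpha_1)}{t_2t_3}\le1.$$
Both cases contradict $\Phi>0$. ∎

*Proof of Theorem 3.2.* By Lemma 2.1 we may assume that $F=P$ is finite and that $a,b$ are not exceptional. Let $f=f_+$, $\lambda=\lambda_+$ and $g(\alpha):=f(\alpha)-\alpha/\pi$. Using (5), put
$$G(r):=\chi_P(r)-\lambda\Theta(r)+\sum\nolimits_rf(\alpha)=\Big(\frac1{2\pi}-\lambda\Big)\Theta(r)+\sum\nolimits_rg(\alpha).$$
The function $g$ is Lipschitz and vanishes at $0$ and $\pi/2$. Hence $|g(\alpha)|\le c\sin2\alpha$ on $[0,\pi/2]$, and (6) gives $r^s|G(r)|\le c\,v_P(r)$.

Between exceptional radii $\chi_P$ is constant. There (5) and Lemma 3.3(a) give
$$rG'=-\sum\nolimits_r\big(f'(\alpha)-2\lambda\big)\tan\alpha\ge-s\sum\nolimits_rf(\alpha),$$
that is,
$$(r^sG)'\ge s\,r^{s-1}(\chi_P-\lambda\Theta). \tag{12}$$

Now let $x$ be a node at distance $r$ from $P$. Its nearest points cut $\partial B(x,r)$ into arcs with central angles $2\alpha_1,\dots,2\alpha_n$, where $\sum\alpha_i=\pi$. A piece of Voronoi edge leaves $x$ towards the midpoint of each arc. Along it, $d_P$ initially decreases if $\alpha_i<\pi/2$ and increases otherwise. As the radius passes $r$, a corner with limiting angle $\alpha_i$ disappears in the first case. In the second case a corner with angle $\pi-\alpha_i$ appears.

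Since $g(\pi-\alpha)=-g(\alpha)$ and $\Theta$ is continuous, the node contributes
$$-\sum_ig(\alpha_i)=1-\sum_if(\alpha_i)\ge0$$
to the jump of $G$. All jumps are thus nonnegative, and integrating (12) gives
$$X_P(a,b)-\lambda\int_a^br^{s-1}\Theta\,dr\le c\big(v_P(a)+v_P(b)\big).$$
Finally,
$$\int_a^br^{s-1}\Theta\,dr=\int_a^br^{s-2}V_P'\,dr=v_P(b)-v_P(a)+(2-s)W_P(a,b).$$
This proves the upper bound. With $f_-$ and $\lambda_-$, inequality (12) and the signs of the jumps are reversed, and we obtain the lower bound. ∎

**The defect measure.** For $s\ge1$ and $f=f_-$ there are no jumps, and the right side of (12) exceeds the left by $\frac s\pi r^{s-1}\sum_r(\tan\alpha-\alpha)$. Let $\nu_P$ be the measure on the Voronoi edges of $P$ with density $\sin\alpha-\alpha\cos\alpha>0$ with respect to length. Along an edge, $d_P$ changes at rate $\cos\alpha$. Letting $a\to0$ we therefore get, for finite $P$ and $s\ge1$,
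$$\Big|X_P(0,b)-\ell(s)W_P(0,b)-\frac1\pi\int_{P_b}d_P^{\,s-1}\,d\nu_P\Big|\le c\,v_P(b). \tag{13}$$

### 3.3. Sets with prescribed fractal curvatures

Let $I_s$ be the set of all limits $\lim X_{K^n}/W_{K^n}$, where the $K^n$ are compact subsets of a common bounded set and the $W_{K^n}$ are finite and tend to infinity. By Section 2 we may take the $K^n$ finite. We may also take them in the unit disc, because a fixed dilation multiplies $X$ and $W$ by a common factor, up to bounded errors. The set $I_s$ is closed, and Theorem 3.2 gives $I_s\subset[\ell(s),h(s)]$. It is nonempty by the next lemma, and $\min I_s=\kappa(s)$.

**Lemma 3.4.** *We have $h(s)\in I_s$. If $s\le1$, then $\ell(s)\in I_s$. If $s>1$, then $\kappa(s)\le\frac\pi{\sqrt{12}}\ell(s)$.*

*Proof.* Take the hexagonal lattice with minimal distance $2$. Let $P$ consist of its $m\sim n^2/2$ points in a triangle of side $2n$ bounded by lattice rows, and let $K=P/n$. Then $\chi_P=m$ on $(0,1)$, $\chi_P=-2m+O(n)$ on $(1,2/\sqrt3)$, and $\chi_P=1$ afterwards. Hence
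$$\frac{n^s}mX_K=\frac{X_P(0,n)}m\to\frac{3-2(2/\sqrt3)^s}s.$$
Let $H$ be the Voronoi cell of the origin in the lattice. Then $V_P(r)/m\to|H\cap B(0,r)|$, and $V_P(r)/m\le c\min(r^2,1)$ for $r\le n$. By dominated convergence,
$$\frac{n^s}mW_K\to\frac1{2-s}\int_H|x|^{s-2}dx=\frac{12}{s(2-s)}\int_0^{\pi/6}\cos^{-s}t\,dt.$$
Thus $W_K\to\infty$ and $X_K/W_K\to h(s)$.

Next let $P$ consist of $n$ collinear points with spacing $2$, and again $K=P/n$. Now $H$ is a strip of width $2$, and $V_P(r)/n\le c\min(r^2,r)$ for $r\le n$. For $s<1$ the same argument gives
$$n^{s-1}X_K\to\frac1s,\qquad n^{s-1}W_K\to\frac4{s(2-s)}\int_0^{\pi/2}\cos^{-s}t\,dt.$$
For $s=1$, $X_K$ stays bounded while $W_K\to\infty$ by Fatou's lemma. In both cases $X_K/W_K\to\ell(s)$.

For $s>1$ we use honeycombs, as in [5]. Take a regular hexagon of inradius $1/n$ and $n$ rings of cells around it, $m$ cells in all. Let $K$ be the union of their boundaries. Then $K$ is connected, and $K_r$ has at least $m$ holes for $r<1/n$. So $X_K\le(1-mn^{-s})/s$. The outer boundary has bounded length, so (7) gives
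$$W_K=\frac{4\sqrt3\,mn^{-s}}{s(s-1)(2-s)}+O(1).$$
Letting $n\to\infty$ proves the last claim. ∎

**Lemma 3.5.** (i) *Every $y\in I_s$ equals $q(F)$ for some $F\in\mathcal F_s$.*

(ii) *Every $y$ strictly between two elements of $I_s$ equals $q(F)$ for a self-similar set as in Theorem 3.1(ii).*

*Proof.* (i) Choose finite sets $K^j\subset B(0,1)$, $j\ge0$, with $W_{K^j}\to\infty$ and $X_{K^j}/W_{K^j}\to y$. By repeating terms we may assume $\#K^j=o(j)$, and hence $W_{K^j}=o(j)$. Put $N_j:=\lceil(2^{js}/W_{K^j})^{1/2}\rceil$, so that $N_j^22^{-js}W_{K^j}\to1$.

The $j$-th block is a square made of $N_j^2$ cells of side $8\cdot2^{-j}$, with a translate of $2^{-j}K^j$ centred in each cell. Its side is $o(2^{j(s/2-1)})$. Place the blocks side by side along a line, and let $F$ be the closure of the union of all these translates. It is compact.

For $2^{-J-1}<r\le2^{-J}$, the set $F_r$ is the disjoint union of the parallel sets of the translates in the blocks $j\le J$ and the parallel set of the rest of $F$. The rest has diameter $o(2^{J(s/2-1)})$. So it contributes $o(1)$ to $W_F(2^{-J-1},2^{-J})$, and by (8) also to $X_F(2^{-J-1},2^{-J})$. Hence
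$$W_F(2^{-J},1)=\sum_{j<J}N_j^22^{-js}\,W_{K^j}(2^{j-J},1)+o(J)=J+o(J),$$
where we used $W_{K^j}(0,2^{j-J})\le c\,2^{(j-J)s}\#K^j$. In the same way $X_F(2^{-J},1)=yJ+o(J)$. By (8), passing to a lower limit between $2^{-J-1}$ and $2^{-J}$ changes both integrals by $o(J)$. So $F\in\mathcal F_s$ and $q(F)=y$.

(ii) Let $K\subset B(0,1)$ have $m$ points. Choose $t\in(0,\frac12]$ such that $mt^s\le1$ and the points of $K$ are at least $4t$ apart. Put
$$P:=K+5\{1,\dots,N\}^2,\qquad \rho:=(mN^2)^{-1/s},$$
and let $F=P+\rho F$ be the attractor of the maps $x\mapsto p+\rho x$, $p\in P$. For large $N$ we have $F\subset B(0,18N)$. Since $s<2$, the set $\rho F$ shrinks to $\{0\}$ as $N\to\infty$.

Assume $18N\rho<t/2$. Then the pieces $p+\rho F$ are more than $2t$ apart. So the functions $v_F(r)$ and $r^s\chi_F(r)$ take equal values at $r$ and $r/\rho$ for $r\le t$. Hence $F\in\mathcal F_s$ and
$$q(F)=X_F(t,t/\rho)\big/W_F(t,t/\rho). \tag{14}$$

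For $r\le1$, $F_r$ is a disjoint union of $N^2$ translates of $(K+\rho F)_r$. By Lemma 2.1, $N^{-2}W_F(t,1)\to W_K(t,1)$ as $N\to\infty$, and likewise for $X$. Furthermore $W_K(0,t)\le c\,mt^s\le c$, and
$$W_F(1,t/\rho)\le c\int_1^{t/\rho}r^{s-3}(N^2+r^2)\,dr\le cN^2.$$
By (8) the same two bounds hold for $|X|$. So for all large $N$,
$$q(F)=\frac{X_K+O(1)}{W_K+O(1)}, \tag{15}$$
with error terms bounded in terms of $s$ alone.

Given $y$, choose finite sets $K^0,K^1\subset B(0,1)$ with $W$ so large that the right sides of (15) lie on opposite sides of $y$. By adding points close to existing ones, we may assume that both have $m$ points. Join them by a continuous path of $m$-point subsets of the disc. Choose one $t$ for the whole path, and then one large $N$. The attractor moves continuously in the Hausdorff metric. By Lemma 2.1 the quotient (14) is continuous along the path, so it takes the value $y$. ∎

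Theorem 3.2 and (9) give $\ell(s)\le q(F)\le h(s)$ for all $F\in\mathcal F_s$. Together with Lemmas 3.4 and 3.5, this proves Theorem 3.1(ii) for all $s$, and the whole theorem for $s\le1$.

### 3.4. The lower endpoint above dimension one

From now on $s>1$.

**Lemma 3.6.** *Let $y<\kappa(s)$. There is $c=c(s,y)$ such that, for all compact $F\subset B(0,1)$ and $0<a\le1$,*
$$X_F(a,1)-yW_F(a,1)\ge-c\,(1+v_F(a)). \tag{16}$$
*Consequently $q(F)\ge\kappa(s)$ for all $F\in\mathcal F_s$, and $\kappa(s)\le\liminf_{\sigma\searrow s}\kappa(\sigma)$.*

*Proof.* Fix $y'\in(y,\kappa(s))$. By the definition of $I_s$ and (8), $X_K-y'W_K$ is bounded below over all compact $K\subset B(0,2)$ with $W_K<\infty$.

Let $A$ be a maximal $a$-separated subset of $F_a$, so that $\#A\le cV_F(a)/a^2$. Put $K:=\partial F_a\cup A$. Then $K_r=F_{a+r}$ for $r\ge a$. For $r<a$, (4) gives $V_K(r)\le c\,(r/a)V_F(a)$. Since $s>1$, it follows that $W_K(0,a)\le c\,v_F(a)$.

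Let $M\ge2$. Radii up to $Ma$ contribute at most $c_Mv_F(a)$ to each of the four integrals below. For larger radii, the shift by $a$ changes the weights $r^{s-1}$ and $r^{s-3}$ by a factor $1+O(1/M)$. The shift of the upper limit contributes a bounded amount. Using (8), we get
$$|X_K-X_F(a,1)|+|W_K-W_F(a,1)|\le\frac cMW_F(a,1)+c_M\big(1+v_F(a)\big).$$
Choosing $M$ large in terms of $y'-y$ gives (16).

A set in $\mathcal F_s$ can be scaled into the unit disc, so (16) and (9) give $q(F)\ge\kappa(s)$.

Finally let $s<\sigma<2$ and let $F$ be finite. Integrate (16) against $(\sigma-s)a^{\sigma-s-1}da$ over $(0,1)$. If $X^\sigma_F,W^\sigma_F$ denote the integrals formed with exponent $\sigma$, the result is
$$X^\sigma_F-yW^\sigma_F\ge-c-c(\sigma-s)W_F^\sigma.$$
Hence $\kappa(\sigma)\ge y-c(\sigma-s)$, which proves the last claim. ∎

This completes the proof of Theorem 3.1(i). We will use twice the following count. Among disjoint discs whose closures meet the boundary of a square of diameter $\delta$, at most $c(1+\delta/w)$ have radius in $(w/2,w]$. So if their radii $\rho_i$ are at most $w_0$, then
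$$\sum_i\rho_i^\sigma\le c_\sigma\big(w_0^\sigma+\delta w_0^{\sigma-1}\big)\qquad\text{for every }\sigma>1. \tag{17}$$

**Lemma 3.7.** *If $s_*\le s<2$, then $\kappa(s)=\ell(s)$.*

*Proof.* We know that $\kappa\ge\ell$. By Lemma 3.6 and the continuity of $\ell$, we may assume $s>s_*$. Choose a packing of $Q$ by discs $D_i$, with centres $z_i$ and radii $\rho_i$, whose residual set $R$ has Hausdorff dimension less than $s$. The set $R$ contains $\partial Q$ and all $\partial D_i$. It is connected, being a decreasing intersection of continua.

Let $\eta\in(0,1)$. Cover $R$ by finitely many closed dyadic squares $Q_j\subset Q$ that meet $R$ and have disjoint interiors, with diameters satisfying $\sum\delta_j^s\le\eta$. Put $U:=\bigcup Q_j$ and $K:=\bigcup\partial Q_j$. Then $K$ is connected and contains $\partial Q$. If $d_U(z_i)>r$, then $z_i$ lies in a hole of $K_r$ contained in $D_i$.

Divide $Q$ into $N^2$ equal squares and put a copy of $K/N$ in each. The resulting connected set has
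$$X\le\frac1s\Big(1-N^{2-s}\sum_id_U(z_i)^s\Big),\qquad W=\frac{N^{2-s}}{2-s}\int_Qd_K^{\,s-2}\,dx+O(1),$$
by (7). Letting $N\to\infty$ gives
$$\kappa(s)\le-\frac{2-s}s\cdot\frac{\sum_id_U(z_i)^s}{\int_Qd_K^{\,s-2}\,dx}. \tag{18}$$

Fix $\theta\in(0,1)$. Call $x\in Q$ *near* if there is $j$ with $d_K(x)=d_{\partial Q_j}(x)\le\delta_j/\theta$. All points of $U$ are near. Since $s>1$, the near points contribute at most $c_\theta\eta$ to the integral in (18). Any other point satisfies
$$d_R(x)\le(1+\theta)d_K(x)=(1+\theta)d_U(x).$$
Let $S$ be the sum of $\rho_i^s$ over the discs not contained in $U$. Since $\int_{D_i}d_R^{\,s-2}dx=2\pi\rho_i^s/(s(s-1))$, we obtain
$$\int_Qd_K^{\,s-2}\,dx\le(1+\theta)\frac{2\pi S}{s(s-1)}+c_\theta\eta.$$

Suppose $D_i\not\subset U$. Then $\overline{D_i}$ meets $\partial U\subset K$, so $d_K(z_i)\le\rho_i$. If $z_i$ is near, with index $j$, then $\overline{D_i}$ meets $\partial Q_j$ and $\rho_i=d_R(z_i)\le2\delta_j/\theta$. By (17), such discs contribute at most $c_\theta\eta$ to $S$. The others have $\rho_i>\min_j\delta_j$ and are finite in number. Thus $S<\infty$ and
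$$\sum_id_U(z_i)^s\ge(1+\theta)^{-s}(S-c_\theta\eta).$$
As $|U|\le\eta$, we have $S\ge\rho_1^s$ for small $\eta$. Letting $\eta\to0$ and then $\theta\to0$ in (18) gives $\kappa(s)\le\ell(s)$. ∎

### 3.5. The lower endpoint below the packing threshold

It remains to show that $\kappa(s)>\ell(s)$ for $1<s<s_*$. The idea is that a vanishing defect in (13) would produce a disc packing whose residual set is too small. We first describe the limits of sets with vanishing defect. The statement resembles the classification of zero-energy states of the eikonal equation in [6], but it has a direct proof.

**Lemma 3.8.** *Let $P^m$ be finite sets and $E$ a nonempty closed set with $d_{P^m}\to d_E$ locally uniformly. Suppose that $\nu_{P^m}(Z)\to0$ for every compact $Z\subset\mathbb R^2\setminus E$. Then $E$ arises from a closed convex set $E'$ by removing a family of disjoint open discs.*

*Proof.* Let $x\notin E$. We claim that $\Pi_E(x)$ is a single point or a full circle. Otherwise its complement in the circle has a component that is an open arc with endpoints $p\ne p'$. Let $\Gamma$ be a nondegenerate closed arc of unit vectors pointing from $x$ into this gap, symmetric about the gap's midpoint. For $e\in\Gamma$, the function $\langle\cdot,e\rangle$ attains its maximum over $\Pi_E(x)$ only at $p$ or $p'$. At one end of $\Gamma$ the maximizer is $p$ alone, and at the other it is $p'$ alone.

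If $t>0$, $z\in\Pi_E(x+te)$ and $w\in\Pi_E(x)$, then $\langle z-w,e\rangle\ge0$. So as $t\to0$, such points $z$ accumulate only at these maximizers. Hence, for small $t_0$, all nearest points in $E$ of points of
$$Z:=\{x+te:\ t_0\le t\le2t_0,\ e\in\Gamma\}\subset\mathbb R^2\setminus E$$
lie in the open discs of radius $|p-p'|/3$ about $p$ and $p'$. For one straight side of $Z$ they lie in the first disc, and for the other side in the second. By compactness, the same holds with $P^m$ in place of $E$ for large $m$.

By connectedness, each arc $x+t\Gamma$ in $Z$ contains a point whose nearest points in $P^m$ meet both discs. Apart from finitely many nodes, these points lie on Voronoi edges, with $\alpha$ bounded below independently of $m$. They form a set of length at least $t_0$. This contradicts $\nu_{P^m}(Z)\to0$ and proves the claim.

Let $E'$ be the union of $E$ and all components of its complement that are discs. It is closed. By the claim, each point outside $E'$ has a unique nearest point in $E'$. By Motzkin's theorem (see [15, §1.2]), such a set is convex. ∎

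**Lemma 3.9.** *Let $E$ be the complement in $\mathbb R^2$ of a union of disjoint open discs. If $\dim_HE\le\sigma$ for some $\sigma\in(1,2)$, then $s_*\le\sigma$.*

*Proof.* Invert in one of the circles. This gives a packing of a disc by discs of at most half its radius, with residual set of dimension at most $\sigma$. Scale and translate so that the large disc contains $Q$. Replace each disc of the packing by a similar copy of the packing, and repeat this $n$ times. All radii are then at most $c2^{-n}$. The residual set is a countable union of similar copies of the previous one, so it still has dimension at most $\sigma$.

Keep the discs contained in $Q$. For each disc $D_i$ that meets $\partial Q$, decompose the convex set $D_i\cap\operatorname{int}Q$ into Whitney squares. The $\sigma$-th powers of their sides sum to at most $c_\sigma\rho_i^\sigma$. By (17), the total over all such discs is less than $1$ if $n$ is large.

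Repeat the construction in every Whitney square, indefinitely. This yields a packing of $Q$. The points lying in squares of all generations form an $\mathcal H^\sigma$-null set. The rest of the residual set lies in a countable union of sets of dimension at most $\sigma$. ∎

**Lemma 3.10.** *Let $1<\sigma<s_*$, and let numbers $T_k\ge2k$ and $M_k>0$, $k\in\mathbb N$, be given. There is $m\in\mathbb N$ such that every finite set $P$ meeting $B(0,1)$ has at least one of the following properties.*

(A) *For some $k\le m$ there is a point $z$ with $d_P(z)=T_k$ and $|z|\le T_k+k$.*

(B) *For some $j,k\in\{1,\dots,m\}$ we have $|P_{2^{-j}}\cap B(0,k)|\ge M_k2^{j(\sigma-2)}$.*

(C) *$\nu_P\{z:|z|\le m,\ d_P(z)\ge1/m\}\ge1/m$.*

*Proof.* Otherwise, for each $m$ some set $P^m$ violates all three. Along a subsequence, $d_{P^m}\to d_E$ locally uniformly for a nonempty closed set $E$. Since (C) fails, Lemma 3.8 applies.

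If $E'\ne\mathbb R^2$, then $E\subset\{z:\langle z,e\rangle\le k-1\}$ for some unit vector $e$ and some $k\in\mathbb N$. For large $m$ we then have $d_{P^m}((T_k+k)e)\ge T_k$, while $d_{P^m}(0)\le1$. The intermediate value theorem gives (A), a contradiction. So $E'=\mathbb R^2$.

Since (B) fails, $|E_{2^{-j-1}}\cap B(0,k)|\le M_k2^{j(\sigma-2)}$ for all $j$ and $k$. Hence $\dim_HE\le\sigma$, which contradicts Lemma 3.9. ∎

*End of the proof of Theorem 3.1.* Let $1<s<\sigma<s_*$. Choose $T_k\ge2k$ and $M_k>0$ such that
$$\sum_{k\ge1}16kT_k^{1-s}\le\frac13,\qquad\sum_{j,k\ge1}\pi k^2M_k^{-1}2^{j(s-\sigma)}\le\frac13,$$
and let $m$ be given by Lemma 3.10. Constants may now depend on these choices.

Let $P\subset B(0,1)$ be finite. On the set of pairs $(x,r)$ with $0<r<1$ and $x\in P_r$, consider the measure $r^{s-3}dx\,dr$. Its total mass is $W_P$. For each pair, the set $(P-x)/r$ satisfies (A), (B) or (C). Let $\omega_A,\omega_B,\omega_C$ be the masses of the three corresponding sets of pairs.

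*Property (A).* Fix $k$ and $r$, and put $Z:=\{d_P=T_kr\}$. The points $x$ in question satisfy $(T_k-k)r\le d_Z(x)\le(T_k+k)r$. By (4), their area is at most
$$\frac{4k}{T_k}V_Z(T_kr)\le\frac{4k}{T_k}V_P(2T_kr)\le\frac{16k}{T_k}V_P(T_kr).$$
Integrating over $r$ gives
$$\omega_A\le\sum_{k\le m}16kT_k^{1-s}\,W_P(0,T_k)\le\tfrac13W_P+c.$$

*Property (B).* Fix $j,k$ and $r$. The integral of $|P_{2^{-j}r}\cap B(x,kr)|$ over $x\in\mathbb R^2$ equals $\pi k^2r^2V_P(2^{-j}r)$. By Markov's inequality, the points $x$ in question have area at most $\pi k^2M_k^{-1}2^{j(2-\sigma)}V_P(2^{-j}r)$. Integrating over $r$ gives
$$\omega_B\le\sum_{j,k}\pi k^2M_k^{-1}2^{j(s-\sigma)}\,W_P\le\tfrac13W_P.$$

*Property (C).* The measure $\nu_P$ scales like length. So these pairs satisfy
$$\nu_P\{z:|z-x|\le mr,\ d_P(z)\ge r/m\}\ge r/m,$$
and all such $z$ lie in $P_{m+1}$. By Fubini's theorem,
$$\omega_C\le\int_{P_{m+1}}\int_0^{m\,d_P(z)}\frac mr\,\pi m^2r^2\,r^{s-3}\,dr\,d\nu_P(z)=c\int_{P_{m+1}}d_P^{\,s-1}\,d\nu_P.$$

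Since $\omega_A+\omega_B+\omega_C\ge W_P$, the last integral is at least $\varepsilon W_P-c$, with $\varepsilon>0$ independent of $P$. Apply (13) with $b=m+1$. By (8), radii in $[1,m+1]$ contribute a bounded amount to $X$ and $W$. Therefore
$$X_P-\ell(s)W_P\ge\frac\varepsilon\pi W_P-c,$$
and $\kappa(s)\ge\ell(s)+\varepsilon/\pi$. Together with Lemmas 3.4 and 3.7, this proves part (iii). ∎

## 4. Numerical values and examples

The table gives the range of $q$, rounded to four decimals, in some dimensions where both endpoints are explicit.

| $s$ | $1/2$ | $1$ | $3/2$ | $\log8/\log3$ |
|---|---|---|---|---|
| minimum | $0.1430$ | $0$ | $-0.0398$ | $-0.0152$ |
| maximum | $0.1984$ | $0.1048$ | $0.0384$ | $0.0058$ |

**Sets of equal dimension.** Three sample sets in [16] have dimension about $1.893$: the Sierpiński carpet, a modified carpet and the supergasket. The exact curvatures in Table 2 of that paper give $q\approx-0.0120$, $-0.0104$ and $-0.0038$, respectively. The last column above provides a scale for these numbers. The two carpets differ by about $7\%$ of the possible range, while the Sierpiński carpet and the supergasket differ by about $39\%$.

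**The sign of the fractal Euler number.** Below dimension one, $\overline{\mathcal C}_0$ is positive for every set in $\mathcal F_s$, and in dimension one it is nonnegative. In every dimension $s\in(1,2)$ it can be positive, zero or negative, even for totally disconnected self-similar sets. As $s\to0$ both endpoints tend to $1/\pi$, so in small dimensions the Minkowski content nearly determines the whole vector.

## 5. Summary and outlook

Once dimension and size are fixed, the average fractal curvatures of a planar set contain exactly one further parameter. It ranges over a compact interval, and self-similar Cantor sets attain all interior values. We have found both endpoints explicitly, except for the lower one when $1<s<s_*$. In that window we have a variational formula and two-sided bounds, but no closed expression. As a by-product, the packing constant $s_*$ is the least $s>1$ at which the bound derived from Sz.-Nagy's inequality is attained.

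The inequalities also hold for non-averaged fractal curvatures whenever these exist and the Minkowski content is positive. Our constructions, however, are only shown to realize the averaged ones. The proofs rely on the description of planar parallel sets by arcs and corners, and we do not know the corresponding range in $\mathbb R^d$ for $d\ge3$.
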